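# Distributed Medium Access with Known Channel Statistics: Not Knowing the Number of Users Costs a Triple Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous, synchronized secondary users must spread over the best of $C$ channels, one user to a channel, guided only by sensing and acknowledgements. We determine what it costs them not to know their own number $U$, assuming that the channel availabilities exceed a known positive constant. When the availabilities are known, the minimax regret per user after $n$ slots is $\Theta(\log\log\min\{n,\log C\})$. When only their order is known, it is $\Theta(\min\{n,\log\log C\})$. The lower bounds hold for every policy under self play, even with shared randomness, and each is matched by a policy that needs no horizon. On the instances behind the first lower bound, users who know $U$ incur only constant regret each. It follows that, with known availabilities, the worst-case ratio of the total regrets without and with knowledge of $U$ is $\Theta(\log\log\log C)$.

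## I. Introduction

In the cognitive network of Anandkumar, Michael, Tang and Swami [1], several secondary users sense and access a common set of channels without exchanging messages. They lose throughput for three reasons. They must learn which channels are good, they must divide those channels among themselves, and they may not know how many they are.

The second loss is isolated in [1] by giving the users perfect knowledge of the channel statistics. The resulting bound is exponential in the number of users $U$. The third loss is handled by counting collisions, which raises the regret bound from $O(\log n)$ to $O(f(n)\log n)$ for any $f(n)\to\infty$. Later work removed the factor $f(n)$ by counting the users in an initial phase [3], [4].

Is knowledge of $U$ then worthless to an optimal policy? If not, how much is it worth? The growth of the regret in $n$ on a fixed network cannot answer this, since the cost of learning the channels hides the other two losses. We therefore adopt the perfect-knowledge setting of [1, Lemma 2] and withhold only $U$.

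A user then faces two unequal risks. If it aims at too good a channel, it collides and loses a whole packet. If it aims too low, it loses only a little in each slot, but it learns nothing. Collisions are its only source of information about $U$, and a collision in slot $t$ carries about $\log t$ bits. The number of collisions that this forces turns out to be the optimal regret.

### A. Our Contributions

Throughout, the users are anonymous and start together, and all availabilities are at least a known constant $p$.

1. **Known availabilities.** For one explicit availability vector, every policy has regret $\Omega(U\log\log\min\{n,\log C\})$ for some $U$, once $n$ and $C$ are large (Theorem 3). A single policy attains this order for all availability vectors, all $U\le C$ and all $n$ (Theorem 1).
2. **Known order.** If the users know only the ranking of the channels, the minimax regret per user is $\Theta(\min\{n,\log\log C\})$ (Theorems 2 and 4).
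3. **The price of an unknown $U$.** On the hard instances of Theorem 3, a policy that knows $U$ has total regret $O(U)$. With known availabilities, the worst-case ratio between the two situations is $\Theta(\log\log\log C)$ (Theorem 5).

Thus the exponential coordination bound of [1] can be reduced to $O(U\log\log\log C)$, even without knowing $U$, and no further. To our knowledge, Theorem 5 is the first unbounded separation between known and unknown $U$ in this feedback model that holds for all policies.

*Remark:* The results concern coordination, and they do not improve the $\log n$ term due to learning. The constants are very large and have not been optimized, so the policies establish orders of growth and are not practical proposals. The bound $O(U)$ for known $U$ is proved only for the hard instances, which is all that Theorem 5 requires.

### B. Related Work

Rosenski, Shamir and Szlak [2] estimate $U$ from the collision frequency and then seat the users by musical chairs. Boursier and Perchet [3] use deliberate collisions to send bits, and Wang et al. [4] attain the centralized asymptotic regret with collision sensing. We borrow the use of collisions as messages. The idea of moving towards better channels without knowing $U$ appears in the trekking scheme of Kumar et al. [6]. See [5] for a survey. Zhang, Combes and Yang [7] prove converses for anonymous symmetry breaking, but they fix a known number of users and study the error exponent.

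The closest idea to ours comes from pricing. Kleinberg and Leighton [8] show that a seller facing one unknown valuation has regret $\Theta(\log\log n)$. Their problem has the same unequal risks, and we use their schedule of repeatedly squaring the precision. Here, however, feedback is produced by the other users, who may cooperate and encode information in timing, as in [9]. The users must also end on distinct channels.

On a single channel, Willard [10] resolves unknown contention in doubly logarithmic time. Chang et al. [11] count stations approximately with triply logarithmic energy in polylogarithmic time. Their lower bounds, of order $\log^*$ or less, also force activity between successive checkpoints.

Occupying exactly the $U$ best channels resembles adaptive strong renaming in shared memory. That problem can be solved with sorting networks [12], and it takes $\Omega(U\log U)$ total steps against a strong asynchronous adversary [13]. Our synchronous model permits less. We adapt near-sorting from [14] and odd–even merging from [15].

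*Organization & Suggested Reading:* Section II gives the model and Section III recalls known cases. Sections IV and V present the policies, whose supporting lemmas are proved in the Appendix. Section VI proves the lower bounds, and Section VII concludes. A reader interested only in the lower bounds needs just Section II, Proposition 1(i) and Section VI-A.

## II. System Model & Formulation

*Notation:* Logarithms are to base 2, and $\ln$ is the natural logarithm. We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. A number $p\in(0,1/4]$ is fixed, and implied constants depend only on $p$.

### A. Sensing & Channel Models

There are $C$ channels and $U\le C$ users. Channel $i$ is free with probability $\mu_i$, independently across channels and slots. The availability vector belongs to
$$\mathcal M_p=\{\boldsymbol\mu:\ 1>\mu_1>\dots>\mu_C\ge p\}.$$

In slot $t$, user $j$ selects a channel $A_j(t)$, senses it, and transmits if it is free. The transmission is acknowledged if it is the only one on that channel. Otherwise the user sees a *collision*. A busy channel reveals nothing about the other users.

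All users start in slot 1 and know $C$, $p$ and the numbering of the channels. A *policy* is one rule that every user runs with independent private randomness. In the lower bounds we also allow common randomness, and we allow a user to sense without transmitting. Our policies use neither option.

### B. Regret of a Policy

A user is *alone* in a slot if it is the only user prepared to transmit on its channel. The loss in slot $t$ and the regret of a policy $\rho$ are
$$\ell(t)=\sum_{i\le U}\mu_i-\sum_{j\text{ alone}}\mu_{A_j(t)}\ \ge 0,\qquad R(n;\boldsymbol\mu,U,\rho)=\sum_{t\le n}\mathbb E\,\ell(t).$$
This is the regret of [1]. We allow $n=\infty$.

## III. Special Cases From Known Results

If the users carry the labels $1,\dots,U$, then user $j$ selects channel $j$ and the regret is zero.

If they are anonymous but know $U$, they can redraw a channel in $[U]$ after each collision. For this rule, [1, Lemma 2] gives the bound $U\big[\binom{2U-1}{U}-1\big]$ on the expected number of collisions. Under musical chairs [2], a user keeps the first channel on which it is acknowledged, and a coupon-collector calculation gives regret of order $U\log U$.

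If $U$ is unknown, it can be computed first. With collision sensing, the procedure of [4] does so in $O(C^2U)$ slots; see [5, Sec. 4.2]. None of these results is used below.

## IV. Main Results

### A. Preliminaries: Bounds on Regret

Our policies treat channels $1,\dots,C-1$ as *seats*. A user either *holds* a seat or is *seatless*, and no seat has two holders. Unless instructed otherwise, a holder selects its seat and a seatless user selects channel $C$. A configuration is measured by
$$h=\#\{\text{seatless users}\},\quad m=U-\#\{\text{held seats in }[U]\},\quad D=\sum_{i\le U}\mu_i-\sum_{i\text{ held}}\mu_i .$$
Clearly $ph\le D\le m$.

Time is divided into *windows* of $\lambda$ slots. A channel is *blocked* in a window if it is busy throughout, which has probability at most $e^{-p\lambda}$. We use four operations, each starting at the beginning of a window.

- **Pulse.** A holder selects another seat until the first free slot, or until the window ends, and then returns. The holder of that seat sees a collision.
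- **Probe.** A holder visits a better seat in the same way. If it is acknowledged, it takes that seat and gives up its old one. The probe is *contested* if the seat is held or is also probed by another user.
- **Relocation.** A holder gives up its seat and selects a destination for the whole window. It holds the destination if it is acknowledged there, and otherwise becomes seatless.
- **Fill$(Z)$.** In each of $16\lambda$ slots, every seatless user, with probability $1/4$, selects a uniform seat in the set $Z$. It takes the seat if it is acknowledged.

Different operations never share a window. In a window with probes, the holders of all seats that may be probed will stay on them. Hence no seat ever acquires two holders.

Call a Fill *full* if at most half of $Z$ is vacant at its end. While $h\le2|Z|$ and more than half of $Z$ is vacant, a seatless user succeeds in each slot with probability at least $\frac14\cdot\frac12\cdot\frac12\cdot p=p/16$. So if $h\le2|Z|$ at the start, then at the end
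$$\mathbb E\big[h\,\mathbf 1\{\text{not full}\}\big]\le Ue^{-p\lambda}.\tag{1}$$

A holder is *charged* in a slot if it is away from its seat, unless it is alone on a better channel. For this accounting, a relocating user keeps its old seat until the window ends. A *signal* is a pulse or a contested probe. Given the past, a signal causes at most $1/p$ charged slots in expectation. An uncontested probe causes none.

**Proposition 1 (Lower and Upper Bounds on Loss).**

(i) Under any policy, $\ell(t)\ge\sum_jc_j(t)$, where $c_j(t)=(\mu_U-\mu_{A_j(t)})^+$ if user $j$ is alone and $c_j(t)=\mu_U$ otherwise.

(ii) Under the operations above, $\ell(t)\le(1+1/p)D+2X$, where $X$ is the number of charged holders.

*Proof:* See Appendix A. □

### B. $\rho^{\rm SEAT}$: Distributed Access with Known Availabilities

Let $C_0$ be a large absolute constant such that $C\ge(\log C)^{400}$ for all $C\ge C_0$.

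> **Algorithm 1:** Policy $\rho^{\rm SEAT}(C,p,\boldsymbol\mu)$.
>
> All users start seatless. If $C<C_0$, go to step 3.
>
> 1. For $T=4,16,256,\dots$, squaring each time, up to and including the first $T\ge\log^2C$: run Round$(T)$, which is Admit, then Climb, then Pack.
> 2. Run Finish.
> 3. Run Close forever.

A round lasts $O(T^2)$ slots, spends $O(1)$ signals per user on average, and reduces $\mathbb E D$ to $O(UT^{-4})$. This makes the next, longer round affordable.

In Round$(T)$, the parameter $T$ is a power of two with $4\le T\le\log^4C$, and
$$\tau=\log T,\qquad B=T^{60},\qquad\lambda=\lceil(200/p)\ln T\rceil .$$
A channel is therefore blocked with probability at most $T^{-200}$.

**Sort.** A *group* is a list of at most $B$ seats, best first, at positions $0,1,\dots$. Disjoint groups are sorted in parallel. A number up to $B$ is sent as 61 digits in base $T$. Each digit is one pulse, placed in one of $T$ windows.

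The upward pass has levels $k=0,\dots,\log B-1$. At level $k$ the positions are cut into consecutive blocks of length $2^{k+1}$. Each holder has a count, initially 1. In each block, the holder of the first position of the second half probes the first position of the block. If the probe fails, it sends its count to that position. The receiver records the sender's position and its own current count $c$, and then adds the received count to its own.

In the downward pass, the holder of position 0 has destination 0, and the levels are taken in reverse order. A user with destination $d$ that made a record at the current level sends the destination $d+c$ to the recorded position. Finally, all holders relocate.

Here and below, a user whose messages are incomplete or inconsistent stays on its seat. A group is *spoiled* if one of its seats is blocked in some window of the sort.

**Lemma 1 (Sorting a Group).** A sort takes $O(\tau T)$ windows. In an unspoiled group with $N$ holders, they end on the first $N$ seats and nobody moves to a worse seat. There are $O(N)$ signals, and nobody is charged during relocation.

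*Proof:* See Appendix B. □

Let $F$ count the pairs (user, sort) in a round for which the user starts that sort as a holder in a spoiled group. A round will contain $O(\tau)$ sorts, so
$$\mathbb EF=O(U\tau\cdot B\cdot\tau T\cdot T^{-200})=O(UT^{-130}).\tag{2}$$

**NearSort$(Z)$.** Write an interval $Z$ of seats, row by row, into an array with $B$ rows and $M=\lceil|Z|/B\rceil$ columns. Cells left over at the end are ignored. First sort the columns. Then sort the groups
$$\{(y,\pi_y(g)):y\in[B]\},\qquad g\in[M],$$
where $\pi_1,\dots,\pi_B$ are fixed permutations of $[M]$.

**Lemma 2 (Near-Sorting).** The permutations can be chosen so that the following holds for every configuration. Let $Z$ have $N$ holders at the start, and let $f$ be the contribution of NearSort$(Z)$ to $F$. At the end, at most $T^{-20}|Z|+f$ of the first $N$ seats of $Z$ are vacant. If $|Z|\ge10B$, at most $2N/3+f$ holders remain in its last $\lfloor|Z|/2\rfloor$ seats.

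*Proof:* See Appendix C. □

**Admit.** Let $Z_0$ be the set of all seats, and let $Z_{k+1}$ consist of the last $\lfloor|Z_k|/2\rfloor$ seats of $Z_k$. For $k=0,\dots,4\tau-1$, run Fill$(Z_k)$ and then NearSort$(Z_k)$.

**Climb.** *Octave* $s$ consists of the seats $i$ with $\lfloor\log i\rfloor=s$. Put $x_s=\mu_{\min(2^s,C)}$ and $w=8\tau+1$. Octave $s$ is a *$q$-step* if $\lfloor T^qx_s\rfloor\ne\lfloor T^qx_{s+1}\rfloor$. It is *$q$-marked* if it lies within distance $w$ of a $q$-step. If $T\ge\log C$, every octave is marked instead.

There are four passes, $q=1,\dots,4$, each of $2(2w+1)(T+1)$ windows. In pass $q$ the $q$-marked octaves are colored alternately 0 and 1. A holder's *target* is the nearest marked octave better than its own. In each window whose parity equals the color of its target, the holder probes a uniform seat of the target. After an unsuccessful probe it rests until the pass ends. The alternating colors keep the holders of probed octaves on their seats.

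**Pack.** Put $Q=16T^8$. Cut the seats into intervals after seats $Q^2,Q^4,\dots$, and near-sort all these intervals in parallel. Then do the same with cuts after $Q,Q^3,\dots$.

### C. Regret Bounds under $\rho^{\rm SEAT}$

The next three lemmas hold for any starting configuration.

**Lemma 3 (Few Seatless Users).** Admit uses $O(U+\tau TF)$ signals and ends with $\mathbb Eh=O(UT^{-4})$.

*Proof:* See Appendix D. □

**Lemma 4 (Outcome of Climbing).** Climb uses at most $4U$ signals. After Admit and Climb, one of the following holds, according to the values of $\boldsymbol\mu$, $U$ and $T$:

(A) the expected number of users without a seat in $[4UT^4]$ is $O(UT^{-4})$;

(B) $\mathbb ED=O(UT^{-4})$.

If $T\ge\log C$, then (A) holds.

*Proof:* See Appendix E. □

**Lemma 5 (Outcome of Packing).** If all but $g$ users hold seats in $[16UT^4]$ before Pack, then $m\le g+O(UT^{-4}+F)$ after it.

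*Proof:* See Appendix F. □

**Proposition 2 (One Round).** Let Round$(T)$ start from a configuration with $D=D_0$. It lasts between $T$ and $O(T^2)$ slots, and its expected loss is
$$O\Big(U+\sum_t\mathbb ED(t)\Big)=O(U+T^2D_0).$$
It ends with $\mathbb ED=O(UT^{-4})$. If $T\ge\log C$, it also ends with $\mathbb Em=O(UT^{-4})$.

*Proof:* The length is fixed, at least $T$, and $O(\tau^3T)$. Only users in spoiled groups lose a seat or move to a worse one. Hence $D$ and $m$ increase by at most $F$ during the round. There are $O(U+\tau TF)$ signals and at most $\lambda F$ charged relocation slots. Proposition 1(ii) and (2) now give the loss. The final guarantees follow from Lemmas 4 and 5 and $D\le m$. □

After the last round, few enough users are misplaced that each can afford polylogarithmically many signals.

**Finish.** Set $\lambda=\lceil(20/p)\ln C\rceil$. For $k=0,1,\dots$, as long as $Z_k$ is nonempty, run Fill$(Z_k)$ and then Merge$(Z_k)$. Merge is an exact compaction procedure, given in Appendix G.

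**Lemma 6 (Exact Packing).** From a configuration with $m=m_0$, Finish has expected loss $O(U+m_0\log^5C)$. With probability at least $1-C^{-10}$, the held seats at its end are exactly $1,\dots,\min(U,C-1)$.

*Proof:* See Appendix G. □

**Close** is a slow, error-free repair procedure, given in Appendix H. It prevents the rare failures from causing regret that grows with $n$.

**Lemma 7 (Repair).** The expected loss of Close over an infinite horizon is $O(C^5)$ from any configuration. It is $O(U)$ if the held seats are exactly $1,\dots,\min(U,C-1)$.

*Proof:* See Appendix H. □

**Theorem 1 (Regret with Known Availabilities).** For all $C\ge16$, $\boldsymbol\mu\in\mathcal M_p$, $U\le C$ and $4\le n\le\infty$,
$$R(n;\boldsymbol\mu,U,\rho^{\rm SEAT})=O\big(U\log\log\min\{n,\log C\}\big).$$

*Proof:* For $C<C_0$, apply Lemma 7. Otherwise, the first round costs $O(U)$. The round that follows Round$(T)$ has parameter $T^2$, so it costs $O(U+T^4\cdot UT^{-4})=O(U)$.

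Round $r$ has $T=2^{2^r}$. Hence there are at most $\log\log\log C+2$ rounds, and at most $\log\log n+1$ of them start by slot $n$. Losses are nonnegative, so an unfinished stage costs no more than a complete one.

The last round leaves $\mathbb Em=O(U/\log^8C)$, so Finish costs $O(U)$. Close costs $O(U+C^{-10}C^5)=O(U)$. □

## V. Distributed Access under Known Order of the Channels

The rank-based policies of [1] use the availabilities only through their order. We now impose the same restriction. Only Climb depends on the values of $\boldsymbol\mu$, so only Climb must change.

### A. Description of the $\rho^{\rm ORD}$ Policy

The first round uses the least power of two $T\ge4$ with $T^2\ge\log\log C$. As before, $T$ is then squared until it reaches $\log^2C$.

Climb begins with one pass of $16\tau$ windows in which every octave is marked. A holder that moves at least $8\tau$ times in this pass is a *runner*. The runners then perform a binary search for $J$ slots, where $J$ is a large constant multiple of $(\log\log C+\tau)/p$.

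A runner keeps an integer $a$, initially $-1$. While its octave $s$ satisfies $s-a\ge4$, its target $s'$ is whichever of $\lfloor(s+a)/2\rfloor$ and $\lfloor(s+a)/2\rfloor+1$ has parity opposite to $s$. In each slot with the parity of $s'$, it selects a uniform seat of octave $s'$. It takes that seat if acknowledged, and it sets $a=s'$ after a collision. The parities again keep the holders of visited seats in place.

### B. Regret Bounds under $\rho^{\rm ORD}$

**Lemma 8 (One Round with Known Order).** Let $T^2\ge\log\log C$. From a configuration with $m=m_0$, the modified round lasts $O(T^2)$ slots and has expected loss $O(U+T^2m_0)$. It ends with $\mathbb Em=O(UT^{-4})$.

*Proof:* See Appendix I. □

**Theorem 2 (Regret with Known Order).** The policy $\rho^{\rm ORD}$ depends only on $C$ and $p$. For all $C\ge16$, $\boldsymbol\mu\in\mathcal M_p$, $U\le C$ and $n\le\infty$,
$$R(n;\boldsymbol\mu,U,\rho^{\rm ORD})=O\big(U\min\{n,\log\log C\}\big).$$

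*Proof:* The bound $Un$ is trivial. The first round costs $O(U\log\log C)$. Each of the $O(\log\log\log C)$ later rounds costs $O(U)$ by Lemma 8. Finish, Close and the case $C<C_0$ are handled as in Theorem 1. □

## VI. Lower Bounds & Effect of Knowing the Number of Users

### A. Lower Bounds for Distributed Access

Put $L=\log C$ and define
$$\mu^\circ_i=\frac34-\frac{\log i}{2L},\qquad i\in[C].$$
Then $\boldsymbol\mu^\circ\in\mathcal M_{1/4}$.

In both proofs below, $S$ is uniform on $\{1,\dots,\lfloor L\rfloor-2\}$ and $U=2^S$. For large $C$, the variable $S$ takes at least $L/2$ values. The users are exchangeable given $S$, so Proposition 1(i) gives
$$\bar r:=\mathbb E\big[R(n)/U\big]\ \ge\ \sum_{t\le n}\mathbb E\,c_1(t).\tag{3}$$
At most $U/4$ users can be alone on channels numbered at most $U/4$. Exchangeability therefore also gives, for every $t$,
$$\mathbb P\big[\text{user 1 is alone and }A_1(t)\le U/4\big]\le\tfrac14.\tag{4}$$

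**Theorem 3 (Lower Bound with Known Availabilities).** Let $\nu=\min\{n,\log C\}$ exceed a sufficiently large absolute constant. For every policy $\rho$ that does not depend on $U$, there is $U$ with $2\le U\le C/4$ and
$$R(n;\boldsymbol\mu^\circ,U,\rho)\ge\frac{U}{256}\log\log\nu .$$
The policy may depend on $\boldsymbol\mu^\circ$ and $n$.

*Proof:* It suffices to show $\bar r\ge\frac1{256}\log\log\nu$, and we may assume $\bar r\le\log\log\nu$. Let $\gamma_v$ be the probability that user 1 sees a collision in slot $v$. In such a slot $c_1(v)=\mu^\circ_U\ge1/4$, so (3) gives
$$\sum_{v\le n}\gamma_v\le4\bar r.\tag{5}$$
Fix an integer $t$ with $\max\{2^{28},64\bar r^2\}\le t\le\nu$.

*Small regret requires information.* By (3), some slot $u\le t$ has $\mathbb Ec_1(u)\le\bar r/t$. By Markov's inequality, $c_1(u)<1/(2\sqrt t)$ with probability at least $3/4$. On this event user 1 is alone, and $Y=\log A_1(u)$ satisfies $Y-S<L/\sqrt t$. Together with (4), this gives
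$$\mathbb P\big[Y-L/\sqrt t<S<Y+2\big]\ge\tfrac12 .$$
For fixed $Y$, this interval contains at most $L/\sqrt t+3\le4L/\sqrt t$ integers. Its prior probability is thus at most $8/\sqrt t$. Data processing for relative entropy [17], applied to the indicator of this event, yields
$$I(S;Y)\ge\tfrac12\log(\sqrt t/8)-1=\tfrac14\log t-\tfrac52 .\tag{6}$$

*Information requires collisions.* Let $\omega$ comprise the private randomness of user 1, the common randomness, and the states of all channels in all slots. It is independent of $S$. Let $E$ be the set of slots before $t$ in which user 1 sees a collision.

By induction on the slots, $(\omega,E)$ determines the actions of user 1 up to slot $t$. Hence
$$I(S;Y)\le I(S;E\mid\omega)\le H(E).$$
Give each finite set of slots $e$ the weight $\prod_{v\in e}(v+1)^{-2}$. The weights sum to $\prod_{v\ge1}(1+(v+1)^{-2})<2$. Since entropy is at most cross-entropy,
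$$H(E)\le1+2\sum_{v<t}\gamma_v\log(v+1).$$
Combining this with (6) and $\log t\ge28$, we obtain
$$\sum_{v<t}\gamma_v\,\frac{\log(v+1)}{\log t}\ge\frac1{16}.\tag{7}$$

*Summing over time scales.* Add (7) over all admissible $t$ of the form $2^{2^k}$. For large $\nu$ there are at least $\frac12\log\log\nu$ of them, because $\bar r\le\log\log\nu$. The total coefficient of $\gamma_v$ is at most
$$\log(v+1)\sum_{k:\,2^k\ge\log(v+1)}2^{-k}\le2 .$$
By (5), $8\bar r\ge\frac1{32}\log\log\nu$. □

Cooperation does not evade this argument. Even if some users already know $U$, they can inform the others only through collisions, and (7) counts those too.

**Theorem 4 (Lower Bound with Known Order).** There is an absolute constant $c>0$ such that the following holds for all large $C$ and all $n$. For every policy $\rho$ that depends on neither $\boldsymbol\mu$ nor $U$, some $\boldsymbol\mu\in\mathcal M_{1/4}$ and $U\le C/4$ satisfy
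$$R(n;\boldsymbol\mu,U,\rho)\ge cU\min\{n,\log\log C\}.$$

*Proof:* Given $U=2^S$, choose decreasing availabilities in $(0.7,0.8)$ for $i\le U$ and in $(0.25,0.3)$ for $i>U$. Then $c_1(t)\ge0.4$ unless user 1 is alone on a channel in $[U]$.

Each slot gives a user one of three observations. Given its private randomness and the common randomness, $A_1(t)$ therefore lies in a set of at most $3^{t-1}$ channels that does not depend on $S$. A channel belongs to $(U/4,U]$ for at most two values of $S$. Hence
$$\mathbb P\big[U/4<A_1(t)\le U\big]\le4\cdot3^{t-1}/L\le\tfrac14\qquad\text{whenever }3^{t-1}\le L/16 .$$
By (4), each such slot has $\mathbb Ec_1(t)\ge0.2$. Now apply (3). □

### B. Behavior with a Known Number of Users

Let $R^*(\boldsymbol\mu,U)$ be the infimum of the infinite-horizon regret over policies that may depend on both $\boldsymbol\mu$ and $U$.

**Lemma 9 (Known Number of Users).**

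(a) $R^*(\boldsymbol\mu,U)\ge pU/4$ for all $\boldsymbol\mu\in\mathcal M_p$ and $2\le U\le C$.

(b) $R^*(\boldsymbol\mu^\circ,U)=O(U)$ for all $U\le C/4$.

*Proof:* See Appendix J. □

**Theorem 5 (Price of an Unknown Number of Users).** As $C\to\infty$,
$$\sup_{\boldsymbol\mu\in\mathcal M_p}\ \inf_\rho\ \max_{2\le U\le C}\ \frac{R(\infty;\boldsymbol\mu,U,\rho)}{R^*(\boldsymbol\mu,U)}=\Theta(\log\log\log C),$$
where $\rho$ may depend on $\boldsymbol\mu$ but not on $U$.

*Proof:* The upper bound follows from Theorem 1 and Lemma 9(a). The lower bound follows from Theorem 3 and Lemma 9(b). □

## VII. Conclusion

We determined the minimax cost of coordinating an unknown number of anonymous, synchronized users when the availabilities are bounded away from zero. Over an infinite horizon, each user pays $\Theta(\log\log\log C)$ if the availabilities are known, and $\Theta(\log\log C)$ if only their order is known. Ignorance of $U$ therefore has an unbounded price, although it grows very slowly.

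It remains open how these rates change when the users start at different times, or when the availabilities may approach zero. It would also be useful to attain them with small constants.

## Appendix

### A. Proof of Proposition 1

(i) Write $\mu_i=\min(\mu_i,\mu_U)+(\mu_i-\mu_U)^+$. Users who are alone occupy distinct channels, so their second terms sum to at most $\sum_{i\le U}(\mu_i-\mu_U)$. Hence
$$\ell(t)\ge U\mu_U-\sum_{j\text{ alone}}\min(\mu_{A_j(t)},\mu_U)=\sum_jc_j(t).$$

(ii) A holder that is alone on its seat, or alone on a better channel, earns at least the availability of its seat. Every other holder is charged, or shares its seat with a charged or seatless user. There are at most $2X+h$ such holders. Thus $\ell(t)\le D+2X+h$, and $h\le D/p$. □

### B. Proof of Lemma 1

There are $O(\tau)$ levels, each of $O(T)$ windows. In an unspoiled group every pulse is received, and a probe succeeds exactly when its seat is vacant.

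Before level $k$, every nonempty block of length $2^k$ has its first position held by a user whose count is the number of holders in that block. This holds for $k=0$. Level $k$ preserves it, by a move if the first half is empty and by a message otherwise.

These moves preserve the order of the users. A user that has sent its count does not move again before relocation, so its recorded position stays valid. By downward induction, each user's destination equals the number of holders that precede it. The destinations are thus $0,\dots,N-1$, and none is worse than the user's current position.

Each user makes at most one contested probe, sends at most one count, and receives at most one destination. This gives $O(N)$ signals. □

### C. Proof of Lemma 2

First suppose that no group is spoiled. If $M=1$, the first sort is exact. Otherwise $M\le2|Z|/B$. After the first sort, the held seats of column $c$ are its first $n_c$ rows, for some $n_c$. Group $g$ of the second sort then has
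$$n'_g=\#\{y:\ y\le n_{\pi_y(g)}\}$$
holders.

Choose the permutations independently and uniformly. Fix $(n_c)\in\{0,\dots,B\}^M$ with sum $N$, and a set $G\subseteq[M]$. Then $\sum_{g\in G}n'_g$ has mean $|G|N/M$. It is a sum over the $B$ rows of independent terms, each the sum of $|G|$ zero–one values sampled without replacement.

By [16, Theorem 4], sampling without replacement does not increase the moment generating function. So Hoeffding's bound applies, and the sum exceeds its mean by $x$ with probability at most $\exp(-2x^2/(MB))$. Take $x=M\sqrt{B\ln(2B+2)}$. This probability is $(2B+2)^{-2M}$, while there are only $(2B+2)^M$ choices of $((n_c),G)$. Hence some fixed permutations satisfy
$$\sum_g(n'_g-N/M)^+\le M\sqrt{B\ln(2B+2)}\qquad\text{for all }(n_c).$$

The first $\lfloor N/M\rfloor$ rows lie within the first $N$ seats. After the second sort, the number of holders outside those seats, which equals the number of vacancies among them, is therefore at most
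$$M\big(\sqrt{B\ln(2B+2)}+1\big)\le B^{-1/3}|Z|=T^{-20}|Z|.$$
The inequality uses $B\ge2^{120}$.

Now compare an arbitrary run with this ideal one. Let the two sorts contribute $f_1$ and $f_2$ to $F$. After the first sort, at most $f_1$ seats are held in the ideal run but not in the actual one. So the second-stage groups fall short of their ideal counts by at most $f_1$ in total. After the second sort, at most $f_1+f_2$ ideally held seats are vacant. This proves the first claim.

If $|Z|\ge10B$, the first $\lceil|Z|/2\rceil$ seats include at least $B/3$ complete rows. An unspoiled second-stage group with $k\le B$ holders leaves at most $(k-B/3)^+\le2k/3$ of them in later rows. Summing over groups proves the second claim. □

### D. Proof of Lemma 3

Put $K=4\tau$. Since $C\ge T^{100}$, the size $|Z_K|=\lfloor(C-1)T^{-4}\rfloor$ exceeds both $10B$ and $3CT^{-20}+1$.

Let $N_k$ be the number of holders in $Z_k$ after its Fill, and let $a_k$ be the number admitted by that Fill. Let $f_k$ be the contribution of step $k$ to $F$. Lemma 2 gives
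$$N_{k+1}\le2N_k/3+f_k+a_{k+1}.$$
Since $N_0\le U$ and $\sum_ka_k\le U+F$, we get $\sum_kN_k=O(U+F)$. Unspoiled groups thus use $O(U+F)$ signals, and spoiled groups use $O(\tau TF)$.

If step $j$ has a full Fill, then $N_j\ge|Z_j\setminus Z_{j+1}|$. By Lemma 2, the step leaves at most $T^{-20}|Z_j|+f_j$ vacancies in $Z_j\setminus Z_{j+1}$. Later steps do not touch these seats. So if the first $k$ Fills are full, then after $k$ steps there are at most $2CT^{-20}+F$ vacancies outside $Z_k$. Since $U\le C$, at that time
$$h\le|Z_k|+2CT^{-20}+F+1 .$$
On the event $F\le CT^{-20}$, this is at most $2|Z_k|$. The complementary event has probability $O(T^{-110})$, by (2) and Markov's inequality.

Consider the event $F\le CT^{-20}$. If all Fills are full, then $U\ge C/4$, and at the end $h\le2|Z_K|\le8UT^{-4}$. Otherwise, the first Fill that is not full starts with $h\le2|Z_k|$. Apply (1) for each $k$, on the event that the earlier Fills are full and $h\le2|Z_k|$, which is determined by the past. The users left seatless by that Fill contribute at most $KUT^{-200}$ in expectation. At most $F$ more users become seatless afterwards. Adding these contributions gives $\mathbb Eh=O(UT^{-4})$. □

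### E. Proof of Lemma 4

A holder makes at most one contested probe in each pass, which gives the signal count.

Put $s^*=\lceil\log(UT^4)\rceil$. Call a holder *lucky* if none of its probes meets a blocked channel, and none of its probes in an octave $s\ge s^*$ is contested. A target octave $s$ has $2^s$ seats, of which the other users hold or probe fewer than $U$. A holder probes each octave at most once per pass. It is therefore unlucky with probability at most
$$4\sum_{s\ge s^*}U2^{-s}+O(\tau T\cdot T^{-200})=O(T^{-4}).$$

We claim that after pass $q$, a lucky holder in octave $s$ has no $q$-marked octave in $[s^*,s)$. It advances at least once every two windows while its target is at least $s^*$. So it suffices to show that $[s^*,s)$ contains at most $(2w+1)(T+1)$ marked octaves at the start of the pass.

This is clear if $T\ge\log C$. Otherwise, note that $[s^*,s)$ contains at most $T$ $q$-steps. For $q=1$ there are at most $T$ in all. For $q>1$, induction shows that $\lfloor T^{q-1}x_j\rfloor$ is constant for $s^*\le j\le s$, so $\lfloor T^qx_j\rfloor$ takes at most $T$ values there. These steps mark at most $(2w+1)T$ octaves. Steps outside the interval mark at most $2w$ more inside it. The claim follows.

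If octave $s^*$ is 4-marked or does not exist, every lucky holder ends in an octave at most $s^*$. Its seat is then below $2^{s^*+1}<4UT^4$. With Lemma 3, this proves (A). This case always applies when $T\ge\log C$.

Otherwise, put $s_0=(s^*-w)^+$. There is no 4-step in $[s_0,s^*]$. If a lucky holder ends in octave $s>s^*$, then $s^*,\dots,s-1$ are unmarked, so there is no 4-step in $[s^*,s]$ either. In both cases its seat has availability at least
$$x_{\max(s,s^*)+1}>x_{s_0}-T^{-4}.$$
On the other hand,
$$\sum_{i\le U}\mu_i\le Ux_{s_0}+2^{s_0}-1\le Ux_{s_0}+UT^{-4}.$$
Thus $D$ is at most $2UT^{-4}$ plus the number of seatless or unlucky users. This proves (B). □

### F. Proof of Lemma 5

The open interval $(UT^{-4},16UT^4)$ contains at most one of $Q,Q^2,\dots$. So one of the two partitions contains an interval $Z=(a,b]$ with $a\le UT^{-4}$ and $b\ge\min(16UT^4,C-1)$. Its size is at most $Q^2\max(a,1)\le Q^2U$.

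When NearSort$(Z)$ starts, all but $g+F$ users hold seats up to $b$. Those with seats up to $a$ are already in $[U]$. Let $N\le U$ be the number in $Z$. By Lemma 2, at least $N-256UT^{-4}-F$ of the seats in $(a,a+N]$ end up held. At most $a$ of these seats lie outside $[U]$. Later sorts increase $m$ by at most $F$. □

### G. Proof of Lemma 6

*Description of Merge$(Z)$.* Number the seats of $Z$ from 0, and put $\sigma=\lceil\log|Z|\rceil$. Numbers are now sent in binary over $\lceil\log C\rceil$ windows, with one pulse for each bit equal to 1.

There is one step for each $s=\sigma-1,\dots,0$. Before step $s$, the holders in each residue class modulo $2^{s+1}$ occupy its first seats, and the first of them knows their number. This is trivially true at the start.

Let $e_0<e_1<\cdots$ be a class modulo $2^s$. Its even and odd terms are two classes modulo $2^{s+1}$, with $a$ and $b$ holders respectively. All classes do the following in parallel.

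1. The holder of $e_1$, if any, sends $b$ to $e_0$. The holder of $e_0$ replies with $a$ if it received a message. Silence means zero. Any holder of $e_0$ or $e_1$ now knows $(a,b)$, and hence the held seats of the class.
2. The *movers* are the holders of seats $e_k$ with $k\ge a+b$. List the first holder of the class, followed by the remaining movers, and index the list from 0. For $i=0,\dots,\sigma-1$, each member $u<2^i$ sends $(a,b)$ to member $u+2^i$, if there is one.
3. The movers relocate, in order, to the vacant seats among $e_0,\dots,e_{a+b-1}$.

If no channel is blocked, the invariant is restored. Merge then ends with the holders on the first seats of $Z$, and every move is to a better seat. It takes $O(\log^3C)$ windows, so Finish takes $O(\log^5C)$ slots.

*Correctness.* By (1) and a union bound, the following event has probability at least $1-C^{-10}$: no channel is ever blocked, and every Fill$(Z_k)$ that starts with $h\le2|Z_k|$ is full or ends with $h=0$.

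On this event, suppose that all seats outside $Z_k$ are held when step $k$ starts. This is true for $k=0$. Then $h\le|Z_k|+1\le2|Z_k|$. After the step, the held seats form an initial segment, and either $h=0$ or all seats outside $Z_{k+1}$ are held. Once $h=0$, later steps change nothing. Since $Z_k$ is eventually empty, the held seats end as claimed.

*Loss.* On the same event, $D\le m\le m_0$ throughout, and no relocation is charged. Consider one Merge$(Z)$, and put $V=|Z\cap[U]|$. The set $Z$ has $N\le V+m_0$ holders.

In any step, at most $m_0$ movers start outside $[U]$. The others move to distinct vacancies in $[U]$, so there are at most $2m_0$ movers. Also, at most $m_0$ exchanges have $e_1$ outside $[U]$. These messages take $O(m_0\log C)$ pulses per step.

An exchange with $e_1$ in $[U]$ requires $2^s<V$. A class with $k$ holders uses at most $2\log(1+k)$ pulses in its exchange. By concavity, these exchanges take at most
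$$\sum_{s:\,2^s<V}2^{s+1}\log(1+N/2^s)=O(V+m_0)$$
pulses. Thus Merge$(Z)$ uses $O(V+m_0\log^2C)$ signals.

Finally, $\sum_k|Z_k\cap[U]|=O(U)$. Indeed, $Z_1$ meets $[U]$ only if $U\ge C/2$, and $\sum_k|Z_k|\le2C$. Proposition 1(ii) gives the stated loss, with the exceptional event contributing $O(UC^{-10}\log^5C)$. □

### H. Proof of Lemma 7

*Description of Close.* Channel $C$ may now be held too. A holder of a seat $r\ge2$ is *restless* or *content*. It is restless at the start and whenever it takes such a seat. Time is divided into periods of $2C$ slots, used as follows.

1. For each $r=2,\dots,C$ there is a slot in which a restless holder of $r$ selects $r-1$. After a collision it becomes content. If acknowledged, it takes $r-1$ and, if $r<C$, *owes a notice* to seat $r+1$.
2. For each $r=2,\dots,C$ there is a slot in which all users owing a notice to $r$ select $r$. If the channel is free, these debts are discharged. The holder of $r$, if any, sees a collision and becomes restless.
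3. In one slot, each seatless user selects $C-1$ with probability $1/C$, and takes it if acknowledged.
4. In the last slot nobody leaves its place. A seatless user that is acknowledged on channel $C$ takes it.

The holder of a seat is present whenever another user could take it. Moreover, if the seat just before that of a content holder is vacant, somebody owes that holder a notice. So when there are no restless holders and no debts, the held seats form an initial segment. If in addition $h=0$, the loss is zero forever. Call such a state terminal.

*Arbitrary start.* Call it an *event* when a seat is taken, a debt is discharged, or a holder becomes content. Users only move to better seats, so each of the first two kinds occurs at most $C^2$ times. The third therefore occurs at most $C+2C^2$ times. There are at most $5C^2$ events in all.

A period that starts in a nonterminal state contains an event with probability at least $p/(2C)$. If there is a restless holder or a debt, or if $h=1$, the probability is at least $p$. Otherwise $h\ge2$ and the held seats form an initial segment, so $C-1$ is vacant. Exactly one user then tries it with probability
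$$\frac hC\Big(1-\frac1C\Big)^{h-1}\ge\frac1{2C}.$$
The expected time to termination is thus $O(C^4)$, and the expected loss is $O(C^5)$.

*Correct start.* Here there is no loss while everybody stays in place. This includes the case $U=C$, in which the one seatless user is alone on channel $C$. Nobody finds a vacancy ahead of it, and each user makes $O(1/p)$ visits in expectation before it is settled. Each visit costs at most 2. □

### I. Proof of Lemma 8

The length is $O(T^2)$, because $J=O(T^2)$. Define $s^*$ and lucky holders for the initial pass as in Appendix E. A lucky holder that is not a runner has either reached octave 0 or failed at an octave below $s^*$. Its octave is therefore at most $s^*$.

For a runner, each try on a free channel reduces $s-a$ to at most $(s-a)/2+1\le\frac34(s-a)$. So $O(\log\log C)$ such tries complete the search. A runner tries at least once every two slots, and each try finds a free channel with conditional probability at least $p$. By a Chernoff bound, the search is unfinished after $J$ slots with probability at most $T^{-4}$.

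An octave $s'$ is never tried again after a try that finds a free channel. It is thus tried at most $1/p$ times in expectation, and each try collides with probability at most $U2^{-s'}$. Hence $a$ reaches $s^*$ with probability at most $2T^{-4}/p$. Outside these two events, the runner ends in an octave at most $a+3\le s^*+2$, and so on a seat below $16UT^4$. Lemmas 3 and 5 give $\mathbb Em=O(UT^{-4})$.

A runner that began the pass in $[U]$ ends the pass on a seat below $2UT^{-8}$. There are therefore at most $m_0+F+2UT^{-8}$ runners, and each is charged at most $J$ times in the search. The remaining loss is bounded as in Proposition 2, using $D\le m\le m_0+F$. □

### J. Proof of Lemma 9

(a) Assume the regret is finite. Call a slot *perfect* if the users are alone on channels $1,\dots,U$. Since the availabilities are distinct, every other slot has loss at least a positive constant depending on $\boldsymbol\mu$. So slot $t$ is perfect with probability tending to 1.

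Let $a_j(t)$ be the channel that user $j$ would select in slot $t$ if it had never seen a collision. Given the channel states and the common randomness, these variables are i.i.d. By concavity, the expected number of distinct values they take in $[U]$ is at most
$$U\big(1-(1-1/U)^U\big)\le3U/4.$$
In a perfect slot, the users that have never collided select distinct values $a_j(t)\in[U]$. Hence at least $U/4$ users collide at some time, in expectation. By Proposition 1(i), each of them costs at least $p$.

(b) Use only the first $4U$ channels. If $4U<C_0$, run Close. Otherwise run $\rho^{\rm SEAT}$ on these channels, but start with the least power of two $T$ such that $T^2\ge\log(4U)$. There are then at most three rounds. The proof of Theorem 1 bounds every stage after the first round by $O(U)$.

In the first round, every configuration satisfies
$$D\le h+\sum_{i\le U}(\mu^\circ_i-\mu^\circ_{4U})=h+\frac1{2L}\sum_{i\le U}\log\frac{4U}i\le h+\frac{2U}L .$$
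More than half of the seats are always vacant. During the first Fill, each seatless user therefore succeeds with probability at least $p/16$ in every slot. So the sum of $\mathbb Eh$ over that Fill is $O(U)$. For the rest of the round,
$$\mathbb Eh\le UT^{-200}+\mathbb EF .$$
The round lasts $O(T^2)=O(L)$ slots, so $\sum_t\mathbb ED(t)=O(U)$. By Proposition 2, its expected loss is $O(U)$. □
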